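\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Aff}[2]{\mathcal{I}_{\mathcal P}(#1,#2)}
\newcommand{\FC}{\mathrm{FC}}

\begin{document}
\title{A Lifting Theorem for Bounded-Error\\ Oracle Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an oracle communication protocol, an efficient party holds $m$ instances of a hard problem and talks to an all-powerful party that has no input. The goal is to compute a function $f$ of the $m$ answers while sending few bits. Known lower bounds apply either to a single message, or to the OR function without two-sided error. This paper treats every $f$, including partial functions and relations, with two-sided error and unrestricted interaction. We regard the transcript as a hypothesis learned from the instances, and show that the protocol can be simulated by a randomized decision tree whose depth is controlled by its \emph{learning capacity}. If the problem or its complement has no nondeterministic circuits of size $2^b$, it follows that protocols of size $s\le 2^{\delta b}$ must send $\Omega(b\cdot\min\{R(f),b/\log s\})$ bits, where $R(f)$ is the randomized query complexity. Under the nonuniform nondeterministic exponential time hypothesis, this determines the cost for sparse 3-CNF formulas in $k$ variables: it is $k\,R(f)$, up to a factor $O(\log k)$, whenever $R(f)\le k/\log k$. Outside this range we prove a bound in terms of fractional certificate complexity, which already applies if $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.
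\end{abstract}

\section{Introduction}
We study the oracle communication model of Dell and van Melkebeek \cite{dvm}. One party, Alice, holds the input and runs in polynomial time. The other party, Bob, has unlimited computing power but does not see the input. They may talk for many rounds, and only the bits sent by Alice are charged. The model contains instance compression and kernelization \cite{hn,bdfh}, in which Alice sends a single message, as well as algorithms that make adaptive calls to a solver.

The basic task in this model is a composed one. Alice holds instances $x_1,\ldots,x_m$ of a hard problem $L$, and the goal is to compute
\[
(f\circ L)(x_1,\ldots,x_m)=f\big(L(x_1),\ldots,L(x_m)\big).
\]
For example, she may want to know whether all of her formulas are satisfiable, or roughly how many are. One protocol is always available. Bob runs a randomized decision tree for $f$, and Alice sends $x_i$ whenever the tree asks for its $i$-th bit. She then sends $R(f)$ instances, where $R(f)$ is the randomized query complexity of $f$. Can she do substantially better by mixing her instances together?

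Several cases have been studied. Fortnow and Santhanam \cite{fs} ruled out strong deterministic compression for $\mathrm{OR}\circ\mathrm{SAT}$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Dell and van Melkebeek \cite{dvm} extended this to interactive protocols, but not to two-sided error. Drucker \cite{drucker} handled AND, two-sided error and further combining functions for a single message, and he asked whether his results extend to the oracle model. Later work simplified his proof \cite{dell}, replaced message length by mutual information \cite{ball,fgmr}, and weakened the assumption for deterministic compression \cite{uniform}, again without interaction. Interactive protocols are covered by results on instance hiding \cite{afk,mv}, which require the transcript to reveal almost nothing about the input. To our knowledge, no earlier lower bound in this model is in terms of $R(f)$.

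In this paper, we show that the decision tree protocol is essentially optimal for every $f$, once the instances are hard enough relative to $R(f)$. Results of this form are called lifting theorems \cite{rm}, and ours is the counterpart of the bounded-error theorem of G\"o\"os, Pitassi and Watson \cite{gpw}. There, each instance is split between two unbounded parties. Here, Alice holds all of it, and only her running time keeps her from knowing the answer.

Our starting point is Alabdulmohsin's theory of learning \cite{ala}. It measures what a hypothesis has learned by how far it moves the \emph{posterior distribution of a single training example}, and it shows that a short hypothesis can move few of these posteriors. We follow the posteriors as the transcript grows, and mark an instance as soon as its posterior starts to concentrate. Few instances are ever marked. The main step is to prove that, until an instance is marked, neither the transcript nor the marks depend noticeably on its answer. A decision tree can then query exactly the marked instances.

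Some ingredients are borrowed. Drucker's distributional stability \cite{drucker} is an earlier single-coordinate measure of the same kind, and he also draws instances from short lists. Conditioning on the lists resembles the supersample of \cite{sz}. We use the minimax argument for hard-core distributions \cite{imp} and the set lower bound protocol of \cite{gs}. The principle that lower bounds together with a known average give upper bounds appears in \cite{ff,bt}. The new steps are Lemmas \ref{lem:budget} and \ref{lem:exchange} and the simulation built on them.

As in \cite{gpw}, the instances must be large compared with $f$. For 3-SAT under an exponential hardness assumption, $O(m\log m)$ variables per formula suffice for every $f$ on $m$ bits. We do not prove a bound in terms of $R(f)$ when $R(f)$ is much larger than the instance size. In that range we obtain the fractional certificate complexity instead, which is enough to answer Drucker's question.

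Section \ref{sec:not} fixes the model, and Section \ref{sec:con} develops the tools. Section \ref{sec:main} proves the lifting theorem, and Section \ref{sec:int} gives its consequences.

\section{Notation}\label{sec:not}
Logarithms are in base two, $a_+=\max\{a,0\}$, and $\1\{\cdot\}$ is an indicator. The distance between two distributions is their total variation distance. We fix $L:\{0,1\}^n\to\{0,1\}$ and call $L(x)$ the \emph{label} of $x$.

A \emph{protocol} on $m$ instances consists of the following:
\begin{enumerate}
\item A complete binary tree of depth $T$, each of whose internal nodes belongs to Alice or to Bob. Nodes are identified with bit strings.
\item A circuit that computes Alice's next bit from $x_1,\ldots,x_m$, her private coins and the current node.
\item An arbitrary distribution of the next bit at each of Bob's nodes, and an arbitrary distribution of the answer at each leaf.
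\end{enumerate}
The leaf reached is the \emph{transcript} $H$, and $H_t$ is its prefix of length $t$. The \emph{cost} $c$ is the largest number of Alice's nodes on a path. The \emph{size} $s\ge2$ is an upper bound on $mn$, on $T$, on the number of coins and on the size of Alice's circuit.

Polynomial-time protocols have polynomial size. Public coins are included, since Bob can send them for free. Delimiting messages of variable length changes the cost by a constant factor. If only Alice learns a Boolean answer, she can announce it with one more bit.

A relation $f$ assigns a set of valid answers to each $z\in\{0,1\}^m$; partial functions are a special case. A protocol computes $f\circ L$ with error $e$ if, on every input, its answer is valid for the vector of labels with probability at least $1-e$. We write $R(f)$ for the least depth of a randomized decision tree that computes $f$ with error $1/3$.

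\section{Fundamental Concepts}\label{sec:con}
\subsection{Affinity and Capacity}
Following \cite{ala}, the \emph{mutual affinity} $\Aff{X}{H}$ is the expected distance between the prior distribution of $X$ and its posterior given $H$. Like the mutual information $I(X;H)$, it satisfies the data-processing inequality.

\begin{definition}[Total Capacity]
The total capacity of a protocol is
\[
\CC=\sup\ \sum_{i=1}^m\Aff{X_i}{H},
\]
where the supremum is over independent random inputs $X_1,\ldots,X_m$.
\end{definition}
For a symmetric protocol and identically distributed inputs, this would be $m$ times the learning capacity of \cite{ala}. We allow the distributions to differ because the labels do.

\begin{example}\label{ex:tree}
Suppose Bob runs a decision tree of depth $q$, and Alice sends the instances he requests. The cost is at most $qn$. If $x_i$ is not requested, its posterior equals its prior. So $\Aff{X_i}{H}$ is at most the probability of a request, and $\CC\le q$.
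\end{example}

\subsection{Hard Pairs}
\begin{definition}[Hardness]
We say that $L$ has hardness $b$ if at least one of the sets $L^{-1}(0)$ and $L^{-1}(1)$ is not recognized by any nondeterministic circuit of size at most $2^b$.
\end{definition}
By exchanging the two labels, we may assume that this set is $L^{-1}(0)$, as it would be for satisfiability.

All parameters below are powers of one number $D$. A circuit, or the bit length of a rational number, is \emph{small} if it is at most $D^{O(1)}$ with an absolute exponent. We fix an absolute constant $A$ that exceeds the exponents of all the nondeterministic circuits built in the applications of Lemma \ref{lem:transfer}. These exponents do not depend on $A$.

Let $B$ be a sufficiently large constant in terms of $A$. We call $D$ \emph{admissible} if it is a power of two with
\[
D\ge\max\{n,2^{20}\},\qquad D^{B}\le 2^b.
\]
From now on $D$ is admissible, and
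\[
K=D^4,\qquad M=D^{30},\qquad \epsilon=D^{-60}.
\]

\begin{lemma}\label{lem:pair}
There are distributions $\mu_0$ on $L^{-1}(0)$ and $\mu_1$ on $L^{-1}(1)$ such that every nondeterministic circuit $\tau$ of size at most $D^A$ satisfies
\[
\PP_{u\sim\mu_0}(\tau\text{ accepts }u)\le\PP_{u\sim\mu_1}(\tau\text{ accepts }u)+\epsilon.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:pair}.
\end{proof}
We fix such a pair, and write $\E_0$ and $\E_1$ for expectations over $u\sim\mu_0$ and $u\sim\mu_1$.

\subsection{Counting Functions}
A \emph{counting function} is a function $N(u)=|\{\omega:W(u,\omega)=1\}|$, where $W$ is a small circuit. Lower bounds on such a function can be certified.

\begin{lemma}[Goldwasser and Sipser \cite{gs}]\label{lem:gs}
For every counting function $N$, there is a small nondeterministic circuit that accepts $(u,\hat N)$ if $\hat N\le N(u)$, and rejects it if $\hat N>(1+\epsilon)N(u)$.
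\end{lemma}
\begin{proof}
See Appendix \ref{app:gs}.
\end{proof}

\begin{lemma}[Monotone Transfer]\label{lem:transfer}
Let $\mathbf N=(N_1,\ldots,N_\ell)$ be a vector of $D^{O(1)}$ counting functions. Let $\Gamma:[0,\infty)^\ell\to[0,G]$ be nondecreasing in each argument. Suppose that, on integers of the relevant length, $\Gamma$ takes rational values that a small circuit computes exactly. Then
\[
\E_0\,\Gamma\big(\mathbf N(u)\big)\le\E_1\,\Gamma\big((1+\epsilon)\mathbf N(u)\big)+G\epsilon.
\]
\end{lemma}
\begin{proof}
Fix $\theta\in[0,G]$. Let $\tau$ guess integers $\hat N_1,\ldots,\hat N_\ell$, check each of them by Lemma \ref{lem:gs}, and check that $\Gamma(\hat{\mathbf N})\ge\theta$. If $\Gamma(\mathbf N(u))\ge\theta$, then $\tau$ accepts. If $\tau$ accepts, then $\Gamma((1+\epsilon)\mathbf N(u))\ge\theta$ by monotonicity. Apply Lemma \ref{lem:pair} and integrate over $\theta$.
\end{proof}

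\begin{example}
The reverse inequality is false. If $L$ is satisfiability and $N(u)$ counts satisfying assignments, then $\min\{N(u),1\}$ has mean zero under $\mu_0$ and mean one under $\mu_1$.
\end{example}

\subsection{Similarity to a Reference Distribution}
A reverse inequality does hold when the counts are the probabilities of the nodes of a tree. For a measure $Q$ on the leaves, let $Q(v)$ be the mass below the node $v$. Given a probability distribution $P$ on the leaves, define
\begin{align*}
U(Q)&=\sum_h\min\{Q(h),KP(h)\},\\
V(Q)&=\sum_h\big(Q(h)-KP(h)\big)_+ .
\end{align*}
With $K$ replaced by one, $U$ is the similarity used in \cite{ala}. If $Q$ is a probability distribution, then $U(Q)+V(Q)=1$. So an upper bound on $U$ amounts to a lower bound on $V$.

The difficulty is that $V$ may be carried by leaves that $P$ almost never visits. The next construction detects their mass at the point where it leaves a typical path.

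Let $\xi$ assign an arbitrary nonnegative number to each node. Give the root the \emph{budget} $S=M$. For a node $v$ and a bit $e$, put $p=P(e\,|\,v)$, chosen as $1/2$ if $P(v)=0$. With $\bar e=1-e$, define
\begin{multline}\label{eq:budget}
S(ve)=\1\{\xi(ve)\le pS(v)\}\\
\cdot\big(\min\{pS(v),\,S(v)-\xi(v\bar e)\}\big)_+ .
\end{multline}
For a leaf $h$ with $P(h)>0$, let
\[
\Phi_h(\xi)=\min\Big\{M,\ M-\frac{S(h)}{P(h)}+\Big(\frac{\xi(h)}{P(h)}-K\Big)_+\Big\}.
\]

\begin{lemma}[Budget Lemma]\label{lem:budget}
The function $\Phi_h$ takes values in $[0,M]$ and is nondecreasing in $\xi$. It depends only on the values of $\xi$ at the prefixes of $h$ and at their siblings. For every measure $Q$ of total mass at most $2$,
\[
V(Q)\le\E_{h\sim P}\,\Phi_h(Q)\le V(Q)+\frac{2K}{M}.
\]
\end{lemma}
\begin{proof}
Both factors in (\ref{eq:budget}) are nonnegative, nondecreasing in $S(v)$ and nonincreasing in $\xi$. By induction, $S(v)$ is nonincreasing in $\xi$, and $0\le S(v)\le MP(v)$. This gives the stated properties of $\Phi_h$.

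Now let $\xi=Q$. Call the root \emph{live}, and call a child $ve$ of a live node live if $Q(ve)\le P(e|v)S(v)$. All other nodes are \emph{dead}, and have budget zero. We claim that every live node has $Q(v)\le S(v)$. This holds at the root. If it holds at $v$, then at most one child of $v$ is dead, and there are two cases:
\begin{enumerate}
\item Both children are live. Then $S(ve)=P(e|v)S(v)\ge Q(ve)$ for each $e$, and the two budgets add up to $S(v)$.
\item The child $v\bar e$ is dead. Then $S(ve)=S(v)-Q(v\bar e)\ge Q(ve)$, and the two budgets add up to $S(v)-Q(v\bar e)$.
\end{enumerate}
This proves the claim. It also shows that $\sum_hS(h)=M-Q(\mathcal D)$, where $\mathcal D$ is the set of dead leaves. Hence
\[
MP(\mathcal D)\le\sum_h\big(MP(h)-S(h)\big)=Q(\mathcal D)\le2.
\]

At a dead leaf, $\Phi_h=M$. At a live leaf, the claim shows that the second term attains the minimum in $\Phi_h$. A leaf with $P(h)=0$ has $S(h)=0$, and also $Q(h)=0$ if it is live. Therefore
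\begin{align*}
\E_{h\sim P}\Phi_h(Q)&=Q(\mathcal D)+\sum_{h\notin\mathcal D}\big(Q(h)-KP(h)\big)_+\\
&=V(Q)+\sum_{h\in\mathcal D}\min\{Q(h),KP(h)\}.
\end{align*}
The last sum lies between $0$ and $KP(\mathcal D)\le 2K/M$.
\end{proof}

\begin{lemma}\label{lem:reverse}
Consider a tree of depth $D^{O(1)}$, and suppose the conditional probabilities of $P$ are rationals of small length. For each $u$, let $Q_u$ be a probability distribution on the leaves. Suppose that, for each node $v$, the function $u\mapsto Q_u(v)$ is a counting function times a nonnegative rational of small length. Then
\[
\E_1\,U(Q_u)\le\E_0\,U(Q_u)+3D^{-26}.
\]
\end{lemma}
\begin{proof}
For each $h$, a small circuit computes $\Phi_h$ from the counts, with the constants along the path built in. Apply Lemma \ref{lem:transfer} to $\Phi_h$, average over $h\sim P$, and use Lemma \ref{lem:budget} on both sides:
\begin{align*}
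\E_0V(Q_u)&\le\E_1V\big((1+\epsilon)Q_u\big)+2K/M+M\epsilon\\
&\le\E_1V(Q_u)+\epsilon+2K/M+M\epsilon.
\end{align*}
The error terms add up to at most $3D^{-26}$, and $U=1-V$.
\end{proof}

\section{Main Results}\label{sec:main}
Fix a protocol of size $s\le D$, cost $c$ and total capacity $\CC$. Put
\[
\lambda=\min\Big\{\CC,\ \frac{c}{\log D}\Big\}.
\]
For $z\in\{0,1\}^m$, let $\Pi_z$ be the distribution of the transcript when the inputs $x_i\sim\mu_{z_i}$ are independent. We want to sample from $\Pi_z$ while reading $O(\lambda)$ bits of $z$.

We first smooth the protocol. Round Bob's probabilities to multiples of $D^{-3}$, and let Alice flip each bit she sends with probability $D^{-3}$, using fresh coins. On every input, this moves the distribution of the transcript by at most $TD^{-3}\le D^{-2}$. The cost is unchanged. Each affinity grows by at most $2D^{-2}$, so the total capacity grows by at most $2/D$.

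\begin{definition}[Marking Experiment]
The experiment with labels $z$ is the following.
\begin{enumerate}
\item Draw an $m\times D$ table $\Lambda$ with independent entries $\Lambda(i,a)\sim\mu_{z_i}$.
\item Draw $Y\in[D]^m$ uniformly, and run the smoothed protocol on $x_i=\Lambda(i,Y_i)$.
\item For $t=1,\ldots,T$, form the posteriors
\[
w_t(i,a)=\PP(Y_i=a\,|\,\Lambda,H_t).
\]
Using fresh coins, mark each unmarked $i$ with probability $\varphi(\max_aw_t(i,a))$, where $\varphi(w)=\min\{1,(4w-1)_+\}$.
\end{enumerate}
Let $J_t$ be the set marked by time $t$, with $J_0=\emptyset$. The \emph{record} of length $t$ is $(H_t,J_1,\ldots,J_t)$.
\end{definition}
The marks do not affect the protocol. An index cannot be marked while all its posterior probabilities are at most $1/4$, and it must be marked once one of them reaches $1/2$. We write $\PP^z$ and $\E^z$ for probability and expectation in this experiment.

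\begin{lemma}\label{lem:few}
For every $z$, we have $\E^z|J_T|\le5\lambda+10/D$.
\end{lemma}
\begin{proof}
Condition on $\Lambda$ throughout. Let $\alpha_i$ be the probability that $\max_aw_t(i,a)\ge1/4$ for some $t$, so that $\E|J_T|\le\sum_i\alpha_i$.

At the first such time, the posterior of $Y_i$ is at distance at least $1/4-1/D\ge1/5$ from the uniform distribution. Its relative entropy to the uniform distribution is at least $\frac14\log D-1\ge\frac15\log D$. The transcript stopped at that time is a function of $H$. By data processing,
\[
\Aff{Y_i}{H}\ge\frac{\alpha_i}{5},\qquad I(Y_i;H)\ge\frac{\alpha_i\log D}{5}.
\]

The inputs $x_i$ are independent, and $Y_i\to x_i\to H$ is a Markov chain. So the affinities add up to at most $\CC+2/D$. Independence also gives $\sum_iI(Y_i;H)\le I(Y;H)$. Finally, $I(Y;H)\le c$ by the chain rule, because each of Bob's bits is independent of $Y$ given the past.
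\end{proof}

The next lemma says that a label has no noticeable effect on the record, up to and including the step at which its index is marked.

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
Let $z$ and $z'$ differ only in coordinate $i$, and let $1\le t\le T$. Let $\chi$ be a function from records of length $t$ to $\{-1,0,1\}$ that vanishes whenever $i\in J_{t-1}$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] For each value of $H_t$, the function $\chi$ is nonzero on at most $D$ sequences $(J_1,\ldots,J_t)$.
\item[(b)] $\chi=\1\{H_t\in E\}\,\1\{J_t\cap F=\emptyset\}$ for some set $E$ and some set $F$ containing $i$.
\end{enumerate}
Then $|\E^z\chi-\E^{z'}\chi|\le D^{-10}$.
\end{lemma}
\begin{proof}
We change the distribution of row $i$ of $\Lambda$ one entry at a time. Fix $a\in[D]$, and fix all entries other than $u=\Lambda(i,a)$. Let $\psi(u)$ be the conditional expectation of $\chi$. It suffices to prove that
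\begin{equation}\label{eq:goal}
\E_0\psi(u)\le\E_1\psi(u)+D^{-11},
\end{equation}
and that the same holds for $-\chi$. The proof below applies to both signs.

\emph{Step 1: Expressing $\psi$ through counts.}
Let $P$ be the distribution of $(Y,H)$ given $Y_i\ne a$. It does not depend on $u$. Let $Q_u$ be the distribution given $Y_i=a$. The actual distribution is $((D-1)P+Q_u)/D$. Because of the smoothing, $P(v)=0$ only if one of Bob's bits in $v$ has probability zero, and then $Q_u(v)=0$ too.

Fix a node $h$ of depth $t$ with $P(h)>0$, and write $h_{t'}$ for its prefixes. For $1\le t'\le t$, $j\in[m]$ and $a'\in[D]$, put
\[
\rho_{t',j,a'}=\frac{Q_u(h_{t'},\,Y_j=a')}{P(h_{t'})},\qquad r_{t'}=\rho_{t',i,a}.
\]
Thus $r_{t'}=Q_u(h_{t'})/P(h_{t'})$, and we set $r_0=1$. The vector $\rho$ has at most $D^3$ coordinates. Each is a rational constant of small length times a counting function of $u$. The function counts the choices of $Y$ and of Alice's coins that have $Y_i=a$ and $Y_j=a'$ and produce her bits in $h_{t'}$.

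By Bayes' rule,
\begin{equation}\label{eq:post}
w_{t'}(j,a')=\frac{(D-1)\,P(Y_j=a'\,|\,h_{t'})+\rho_{t',j,a'}}{D-1+r_{t'}}.
\end{equation}
For any nonnegative vector $\rho$, let $\kappa_h(\cdot\,|\,\rho)$ be the distribution of $\mathbf J=(J_1,\ldots,J_t)$ obtained by using (\ref{eq:post}) in the marking rule. Then $\psi(u)=\E_{h\sim P}\,g_h(\rho)$, where
\[
g_h(\rho)=\frac{D-1+r_t}{D}\sum_{\mathbf J}\chi(h,\mathbf J)\,\kappa_h(\mathbf J\,|\,\rho).
\]
A small circuit computes $g_h$ exactly. In case (a), the sum has at most $D$ terms. In case (b), it is zero or a single product of at most $mT$ factors.

\emph{Step 2: Truncation.}
Let $\bar\rho$ be the coordinatewise minimum of $\rho$ and $K$. We claim that $g_h(\rho)=g_h(\bar\rho)$ for the vector $\rho$ arising from any $u$.

By (\ref{eq:post}), $w_{t'}(i,a)=r_{t'}/(D-1+r_{t'})$. Suppose first that $r_{t'}\ge D-1$ for some $t'<t$. Then $i\in J_{t-1}$ with certainty under both $\rho$ and $\bar\rho$, and both sides are zero. Otherwise $r_{t-1}<D$. A bit of Bob leaves the likelihood ratio unchanged, and a bit of Alice has conditional probability at least $D^{-3}$ under $P$. So $r_t\le K$. Since $\rho_{t',j,a'}\le r_{t'}$, we have $\bar\rho=\rho$.

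\emph{Step 3: Making the function monotone.}
On the cube where all coordinates lie in $[0,K]$, we have $|g_h|\le K$. Suppose that each coordinate moves by at most $\eta$ within this cube. Then (\ref{eq:post}) moves by at most $K\eta$, and each marking probability moves by at most $4K\eta$. There are at most $D^2$ marking coins. Coupling them shows that the sum over $\mathbf J$ moves by at most $8D^2K\eta$. Hence $g_h$ moves by at most $(8D^2K^2+1)\eta\le D^{11}\eta$.

It follows that
\[
\Gamma=K+g_h(\bar\rho)+D^{11}\|\bar\rho\|_1
\]
is nondecreasing in every count and lies in $[0,D^{19}]$. Multiplying all counts by $1+\epsilon$ moves each coordinate of $\bar\rho$ by at most $K\epsilon$, so it moves $\Gamma$ by at most $D^{19}\epsilon$. Apply Lemma \ref{lem:transfer} and average over $h\sim P$. This gives
\begin{multline}\label{eq:almost}
\E_0\psi-\E_1\psi\le2D^{19}\epsilon\\
+D^{11}\sum_{t',j,a'}\big(\E_1\E_h\,\bar\rho_{t',j,a'}-\E_0\E_h\,\bar\rho_{t',j,a'}\big).
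\end{multline}

\emph{Step 4: Removing the added term.}
Fix $(t',j,a')$ and consider a tree of depth $t'+1$. Let $Q'_u$ be the distribution of $(H_{t'},\1\{Y_j=a'\})$ under $Q_u$. As the reference distribution, take that of $(H_{t'},1)$ under $P$. Then
\[
U(Q'_u)=\E_{h\sim P}\,\bar\rho_{t',j,a'}.
\]
By Lemma \ref{lem:reverse}, each summand in (\ref{eq:almost}) is at most $3D^{-26}$. The right-hand side of (\ref{eq:almost}) is thus at most $2D^{-41}+3D^{-12}\le D^{-11}$. This proves (\ref{eq:goal}).
\end{proof}

We can now build the decision tree. It runs the marking experiment as if every label it has not yet read were zero.

\begin{theorem}[Simulation]\label{thm:sim}
Consider a protocol of size $s\le D$, and an integer $q\ge0$ with $s^{3q}\le D$. There is a randomized decision tree of depth at most $q$ whose output on every $z\in\{0,1\}^m$ is within distance
\[
\frac{5\lambda}{q+1}+\frac{11}{D}
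\]
of $\Pi_z$.
\end{theorem}
\begin{proof}
Call a record \emph{short} if at most $q$ indices are marked in it. Its marks are described by at most $q$ pairs of an index and a time. So there are at most $(mT+1)^q\le s^{3q}\le D$ possible sequences of marks, and also at most $D$ sets $J\subseteq[m]$ with $|J|\le q$. Let $z\wedge J$ be the vector that equals $z$ on $J$ and zero elsewhere.

The tree starts with the empty record. Suppose it holds a short record $\mathcal R'$ with marked set $J$, and has queried $z$ on $J$. It draws an extension $\mathcal R$ by one step with probability
\[
\PP^{z\wedge J}(\mathcal R)\big/\PP^{z\wedge J}(\mathcal R').
\]
If the denominator is zero, or if $\mathcal R$ is not short, it stops with an arbitrary output. Otherwise it queries the newly marked indices and continues. After $T$ steps it outputs the transcript. Its depth is at most $q$.

Fix $z$. Let $\sigma(\mathcal R)$ be the probability that the tree reaches $\mathcal R$, and let
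\[
\Delta_t=\sum_{\mathcal R}|\sigma(\mathcal R)-\PP^z(\mathcal R)|,
\]
where the sum is over short records of length $t$. We have $\Delta_0=0$.

Fix $J$ with $|J|\le q$. The vectors $z$ and $z\wedge J$ are joined by at most $m$ changes of single coordinates outside $J$. For each change, apply Lemma \ref{lem:exchange}(a) with $\chi$ equal to the sign of the change in probability on short records with $J_{t-1}=J$, and zero elsewhere. We obtain
\begin{equation}\label{eq:hyb}
\sum_{\mathcal R:\,J_{t-1}=J}\big|\PP^z(\mathcal R)-\PP^{z\wedge J}(\mathcal R)\big|\le D^{-9},
\end{equation}
where the sum is over short records of length $t$. The same bound holds for the sum over short records of length $t-1$ with $J_{t-1}=J$. This is trivial for $t=1$, and otherwise the lemma applies because $J_{t-2}\subseteq J$.

Let $\mathcal R'$ be a short record of length $t-1$ with marked set $J$. Summing over its short extensions, the sampling rule gives
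\[
\sum_{\mathcal R}\big|\sigma(\mathcal R)-\PP^{z\wedge J}(\mathcal R)\big|\le\big|\sigma(\mathcal R')-\PP^{z\wedge J}(\mathcal R')\big|.
\]
Sum over $\mathcal R'$, and use (\ref{eq:hyb}) to replace $z\wedge J$ by $z$ on both sides. As there are at most $D$ sets $J$, we get $\Delta_t\le\Delta_{t-1}+2D^{-8}$. Hence $\Delta_T\le2D^{-7}$.

After accounting for the smoothing, the distance from $\Pi_z$ is at most
\[
\PP^z(|J_T|\ge q+1)+\Delta_T+D^{-2}.
\]
Lemma \ref{lem:few} and Markov's inequality complete the proof.
\end{proof}

\begin{theorem}[Lifting]\label{thm:lift}
There is an absolute constant $\delta>0$ with the following property. Let $L$ have hardness $b$, and let $f$ be any relation. Every protocol of size $s\le2^{\delta b}$ that computes $f\circ L$ with error $1/4$ satisfies
\[
\min\Big\{\CC,\ \frac cb\Big\}\ \ge\ \delta\cdot\min\Big\{R(f),\ \frac{b}{\log s}\Big\}.
\]
\end{theorem}
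\begin{proof}
Take $\delta\le1/(40B)$ and $D=2^{\lfloor b/B\rfloor}$. Since $s\ge2$, we have $b\ge40B$. So $\log D\ge b/(2B)\ge20$ and $n\le s\le D$, and $D$ is admissible.

Let $q=\lfloor64\lambda\rfloor$. Suppose $s^{3q}\le D$. Then Theorem \ref{thm:sim} gives a tree that samples the transcript within distance $5/64+11/D<1/12$. Drawing the answer from this transcript computes $f$ with error at most $1/3$, so $R(f)\le64\lambda$. If instead $s^{3q}>D$, then $64\lambda>\log D/(3\log s)$.

In both cases the claim follows from $\log D\ge b/(2B)$, after decreasing $\delta$.
\end{proof}
The errors $1/4$ and $1/3$ can be replaced by any constants $e<e'$, with $\delta$ depending on $e'-e$.

\section{Interpreting the Lifting Theorem}\label{sec:int}
In this section, we show that Theorem \ref{thm:lift} is tight, apply it to satisfiability, and turn to functions whose query complexity lies outside its range.

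\subsection{Capacity and Query Complexity}
Let $f$ be a partial Boolean function with $R(f)\le b/\log s$, where $s\le2^{\delta b}$ is large enough to run the protocol of Example \ref{ex:tree}. That example and Theorem \ref{thm:lift} show that the least total capacity of a protocol of size $s$ for $f\circ L$ is $\Theta(R(f))$. This holds however many bits are sent.

The factor $b$ in the bound on cost is also optimal.
\begin{example}
For large $n'\le n$, counting circuits shows that almost every function $L$ of the first $n'$ bits has hardness $b=n'/2$. Alice can answer each request with $n'$ bits. In the range above, the optimal cost of $f\circ L$ is therefore $\Theta(b\,R(f))$, with no unproved assumption.
\end{example}

\subsection{The Cost of Satisfiability}
We use the \emph{nonuniform nondeterministic exponential time hypothesis} (see \cite{cgimps,fgmr}) in the following form. For some $\alpha>0$ and infinitely many $k$, the unsatisfiable 3-CNF formulas in $k$ variables have no nondeterministic circuit of size $2^{\alpha k}$.

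\begin{corollary}\label{cor:sat}
Assume this hypothesis. There is a constant $C$ such that the following holds for infinitely many $k$. Let $L$ be satisfiability of 3-CNF formulas with $k$ variables and at most $Ck$ clauses. Let $f$ be any partial Boolean function on polynomially many bits with $R(f)\le k/\log k$. Then every polynomial-size protocol for $f\circ L$ with error $1/4$ has
\[
c=\Omega\big(k\,R(f)\big),\qquad\CC=\Omega\big(R(f)\big).
\]
The constants depend only on $\alpha$ and on the polynomial. Some such protocol has $c=O(k\log k\cdot R(f))$ and $\CC=O(R(f))$.
\end{corollary}
\begin{proof}
The sparsification lemma \cite{ipz} gives, for each $\alpha'>0$, a constant $C$ and an algorithm running in time $2^{\alpha'k}\mathrm{poly}(k)$. It writes any 3-CNF formula in $k$ variables as a disjunction of at most $2^{\alpha'k}$ such formulas, each with at most $Ck$ clauses.

The original formula is unsatisfiable exactly when all of these are. Take $\alpha'=\alpha/8$. A nondeterministic circuit of size $2^{\alpha k/2}$ for $L^{-1}(0)$ would then give one of size below $2^{\alpha k}$ for all unsatisfiable formulas, when $k$ is large. So $L$ has hardness $\alpha k/2$ for infinitely many $k$, and Theorem \ref{thm:lift} applies with $\log s=O(\log k)$.

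The upper bounds follow from Example \ref{ex:tree}, since each formula takes $O(k\log k)$ bits.
\end{proof}

\begin{example}
Let $f$ be an AND of $\sqrt m$ ORs, each on $\sqrt m$ separate bits, with $m\le k/\log k$. Every input has a certificate of $\sqrt m$ bits. A reduction that locates an AND or an OR inside $f$ can therefore use at most $\sqrt m$ instances. However, $R(f)=\Theta(m)$, and Corollary \ref{cor:sat} gives cost $\Omega(km)$. Up to a logarithmic factor, Alice must send as many bits as her whole input contains.
\end{example}

\begin{example}
Suppose Alice must decide whether the fraction of satisfiable formulas is at least $\frac12+\gamma$ or at most $\frac12-\gamma$. If $\gamma^{-2}\le\min\{m,k/\log k\}$, then $R(f)=\Theta(\gamma^{-2})$, and the same proof gives cost $\Omega(k/\gamma^2)$. Sending a random sample of the formulas is optimal up to a factor $O(\log k)$.
\end{example}

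\subsection{Functions of Large Query Complexity}
The condition $s^{3q}\le D$ was needed only to enumerate the possible marks. Without it, the marks still form a fractional certificate.

For a partial Boolean function $f$ and an input $z$ in its domain, consider nonnegative weights on $[m]$ that give weight at least one to $\{i:z_i\ne z'_i\}$ whenever $f(z')=1-f(z)$. The \emph{fractional certificate complexity} $\FC(f)$ is the least total weight, maximized over $z$. It is at least the block sensitivity of $f$, and it agrees up to constants with the randomized certificate complexity of \cite{aar}.

\begin{theorem}\label{thm:fc}
Let $D$ be admissible, and let $f$ be a nonconstant partial Boolean function. Every protocol of size at most $D$ that computes $f\circ L$ with error $1/3$ satisfies
\[
\min\Big\{\CC,\ \frac{c}{\log D}\Big\}\ge\frac{\FC(f)}{21}.
\]
\end{theorem}
\begin{proof}
Fix $z$ in the domain, and let $p_i=\PP^z(i\in J_T)$. Suppose $f(z')=1-f(z)$, and let $F$ be the set on which $z$ and $z'$ differ. For any set $E$ of transcripts,
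\begin{align*}
\PP^z(H\in E)&\le\sum_{i\in F}p_i+\PP^z(H\in E,\ J_T\cap F=\emptyset)\\
&\le\sum_{i\in F}p_i+\PP^{z'}(H\in E)+D^{-9}.
\end{align*}
The second line applies Lemma \ref{lem:exchange}(b) once for each index in $F$.

By correctness, $\Pi_z$ and $\Pi_{z'}$ are at distance at least $1/3$. So $\sum_{i\in F}p_i\ge1/3-2D^{-2}-D^{-9}\ge1/4$, and the weights $4p_i$ are feasible. Lemma \ref{lem:few} gives $\FC(f)\le20\lambda+40/D$. Since $\FC(f)\ge1$, we conclude that $\FC(f)\le21\lambda$.
\end{proof}

\begin{corollary}
Let $f_n$ be nonconstant partial Boolean functions on polynomially many bits. Suppose $f_n\circ\mathrm{SAT}$, on formulas of $n$ bits, has polynomial-size protocols with error $1/3$ and cost $O(\FC(f_n)\log n)$. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
\end{corollary}
\begin{proof}
Otherwise, for every constant $C$, satisfiability has hardness $BC\lceil\log n\rceil$ for infinitely many $n$. For large $C$, Theorem \ref{thm:fc} with $D=2^{C\lceil\log n\rceil}$ contradicts the bound on the cost.
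\end{proof}
AND and OR have $\FC(f)=m$, and these two cases answer the question in \cite{drucker}. For every total $f$, deterministic query complexity is at most the cube of block sensitivity \cite{bbcmw}. So Theorem \ref{thm:fc} also gives $c=\Omega(R(f)^{1/3}\log D)$ for total functions, with no restriction on $R(f)$.

\section{Conclusions}
This paper treats an oracle protocol as a learning machine, and follows the posterior distribution of each instance through the conversation. The findings are as follows:
\begin{enumerate}
\item An efficient protocol cannot depend noticeably on the label of a hard instance before the posterior of that instance has started to concentrate.
\item When $R(f)\le b/\log s$, the least total capacity needed to compute $f\circ L$ is $\Theta(R(f))$, and the cost is $\Omega(b\,R(f))$.
\item Under the nonuniform nondeterministic exponential time hypothesis, sending the formulas requested by a decision tree is optimal for sparse 3-SAT in this range, up to a logarithmic factor.
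\item For larger $R(f)$, the same lower bounds hold with $\FC(f)$ in place of $R(f)$. Whether they hold with $R(f)$ itself remains open.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{dvm} H. Dell and D. van Melkebeek, ``Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses,'' \emph{J. ACM}, vol. 61, no. 4, 2014.
\bibitem{hn} D. Harnik and M. Naor, ``On the compressibility of NP instances and cryptographic applications,'' \emph{SIAM J. Comput.}, vol. 39, no. 5, 2010.
\bibitem{bdfh} H. L. Bodlaender, R. G. Downey, M. R. Fellows, and D. Hermelin, ``On problems without polynomial kernels,'' \emph{J. Comput. Syst. Sci.}, vol. 75, no. 8, 2009.
\bibitem{fs} L. Fortnow and R. Santhanam, ``Infeasibility of instance compression and succinct PCPs for NP,'' \emph{J. Comput. Syst. Sci.}, vol. 77, no. 1, 2011.
\bibitem{drucker} A. Drucker, ``New limits to classical and quantum instance compression,'' \emph{SIAM J. Comput.}, vol. 44, no. 5, 2015; ECCC TR12-112.
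\bibitem{dell} H. Dell, ``AND-compression of NP-complete problems: Streamlined proof and minor observations,'' arXiv:1405.4472, 2014.
\bibitem{ball} M. Ball, E. Boyle, A. Degwekar, A. Deshpande, A. Rosen, V. Vaikuntanathan, and P. N. Vasudevan, ``Cryptography from information loss,'' in \emph{ITCS}, 2020.
\bibitem{fgmr} P. Fallahpour, A. B. Grilo, G. Muguruza, and M. Riahinia, ``Amplifying randomized encodings \& applications,'' arXiv:2505.21442.
\bibitem{uniform} ``Kernelization lower bounds under $\mathrm{NP}\ne\mathrm{coNP}$,'' arXiv:2612.25558, 2026.
\bibitem{afk} M. Abadi, J. Feigenbaum, and J. Kilian, ``On hiding information from an oracle,'' \emph{J. Comput. Syst. Sci.}, vol. 39, no. 1, 1989.
\bibitem{mv} C. Mu and P. N. Vasudevan, ``Instance-hiding interactive proofs,'' in \emph{TCC}, 2024; ECCC TR24-100.
\bibitem{rm} R. Raz and P. McKenzie, ``Separation of the monotone NC hierarchy,'' \emph{Combinatorica}, vol. 19, no. 3, 1999.
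\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' \emph{SIAM J. Comput.}, vol. 49, no. 4, 2020.
\bibitem{ala} I. Alabdulmohsin, ``A mathematical theory of learning,'' arXiv:1405.1513, 2014.
\bibitem{sz} T. Steinke and L. Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{COLT}, 2020.
\bibitem{imp} R. Impagliazzo, ``Hard-core distributions for somewhat hard problems,'' in \emph{FOCS}, 1995.
\bibitem{gs} S. Goldwasser and M. Sipser, ``Private coins versus public coins in interactive proof systems,'' in \emph{STOC}, 1986.
\bibitem{ff} J. Feigenbaum and L. Fortnow, ``Random-self-reducibility of complete sets,'' \emph{SIAM J. Comput.}, vol. 22, no. 5, 1993.
\bibitem{bt} A. Bogdanov and L. Trevisan, ``On worst-case to average-case reductions for NP problems,'' \emph{SIAM J. Comput.}, vol. 36, no. 4, 2006.
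\bibitem{cgimps} M. L. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider, ``Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility,'' in \emph{ITCS}, 2016.
\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, no. 4, 2001.
\bibitem{aar} S. Aaronson, ``Quantum certificate complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 74, no. 3, 2008.
\bibitem{bbcmw} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, ``Quantum lower bounds by polynomials,'' \emph{J. ACM}, vol. 48, no. 4, 2001.
\end{thebibliography}

\appendices
\section{Proof of Lemma \ref{lem:pair}}\label{app:pair}
Write $\tau(u)=1$ if $\tau$ accepts $u$, and $\tau(u)=0$ otherwise. Consider the finite game in which one player picks $(u_0,u_1)\in L^{-1}(0)\times L^{-1}(1)$ and the other picks a nondeterministic circuit $\tau$ of size at most $D^A$. The payoff is $\tau(u_0)-\tau(u_1)$.

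If the lemma fails, the minimax theorem gives a distribution on circuits whose expected payoff exceeds $\epsilon$ for every pair. So there is a number $\theta$ such that $\E\tau(u)\ge\theta+\epsilon/2$ on $L^{-1}(0)$ and $\E\tau(u)\le\theta-\epsilon/2$ on $L^{-1}(1)$.

By Hoeffding's inequality and a union bound over $u$, some list of $O(n/\epsilon^2)$ circuits approximates all these expectations within $\epsilon/4$. Now guess witnesses for at least a $\theta$ fraction of the list. This recognizes $L^{-1}(0)$ nondeterministically in size $D^{A+O(1)}\le D^B\le2^b$, a contradiction.

\section{Proof of Lemma \ref{lem:gs}}\label{app:gs}
Let $\omega$ have $\nu$ bits. The circuit accepts if $\hat N=0$ and rejects if $\hat N>2^\nu$. Otherwise, put $k=6/\epsilon$, so that $(1+\epsilon)^k\ge64$. Let $\ell$ be the least integer with $2^\ell\ge2\hat N^k$, and let $\theta=\hat N^k/2^\ell\in(1/4,1/2]$.

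Choose a uniformly random affine map from $\mathbb F_2^{\nu k}$ to $\mathbb F_2^{\nu k+1}$. Say that it \emph{succeeds} if some $k$-tuple of solutions of $W(u,\cdot)=1$ has an image that begins with $\ell$ zeros. Success can be verified by guessing the tuple.

If $\hat N\le N(u)$, then pairwise independence and inclusion--exclusion, applied to $\hat N^k$ of the tuples, give success probability at least $\theta-\theta^2/2\ge3/16$. If $\hat N>(1+\epsilon)N(u)$, a union bound gives at most $\theta/64\le1/128$.

Take $O(n+\nu)$ independent maps, and accept if at least one tenth of them succeed. By Hoeffding's inequality and a union bound, one choice of the maps works for all pairs $(u,\hat N)$. Building it into the circuit proves the lemma.

\end{document}
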